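# Approximation by feed-forward neural networks that vanish on a concave boundary

Claude

*Autonomous unpublished manuscript*

We study bivariate networks with one hidden layer and activation $t_+^{r-1}$ that are required to vanish on the boundary of a smooth nonconvex domain. The target is a smooth function with zero boundary values whose normal derivative, near a concave boundary point, lies outside a finite-dimensional exceptional space. We prove that $N$ nodes with arbitrary weights leave an $L_2$ error of at least $cN^{-\min(r,5/2)}$ and, for $r\ge2$, a gradient error of at least $cN^{-1/2}(\log N)^{-10}$. On a domain bounded by two nested smooth curves of positive curvature, the first bound is attained, and the second is attained up to the logarithm. On such a domain the approximation order $r+1/2$ of DeVore, Oskolkov and Petrushev is compatible with zero boundary values if and only if $r\le4$.

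**Keywords:** neural networks, ridge functions, boundary conditions, lower bounds.

**Subject classification:** 41A25, 41A29, 41A63.

## 1. Introduction

DeVore, Oskolkov and Petrushev [6] showed that planar networks with one hidden layer approximate Sobolev functions as well as polynomials and splines do. For boundary value problems one also wants the approximant to vanish on the boundary whenever the target does. We ask how far their result can be strengthened in this way.

Fix an integer $r\ge1$, put $k:=r-1$, and let $\mathcal P$ be the space of bivariate polynomials of degree $\le k$. A network with $N$ nodes is a function

$$R(z)=\sum_{j=1}^N c_j\,\ell_j(z)_+^{k},\qquad z\in\mathbf R^2,\tag{1}$$

where the $\ell_j$ are affine functions with unit gradient and $t_+^0:=\chi_{[0,\infty)}(t)$. We call the zero sets of the $\ell_j$ the lines of $R$. For a bounded connected open set $G$ with $C^\infty$ boundary, $\Sigma_N^0(G)$ denotes the set of networks (1) that vanish on $\partial G$ apart from finitely many points. We write $\|\cdot\|$ for the norm of $L_2(G)$ and $W^s$ for $W^s(L_2(G))$.

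By [6, corollary 13], with $n$ equally spaced directions and $N\asymp n^2$ prescribed nodes one can achieve

$$\|f-R\|\le Cn^{-r-1/2}\|f\|_{W^{r+1/2}}.\tag{2}$$

This is half an order better than the degree of the pieces suggests.

Suppose now that $G$ is not convex. Then $\partial G$ has a point $z_0$ of negative curvature. Our lower bounds concern the functions $f\in C^\infty(\overline G)$ that vanish on $\partial G$ and satisfy the following condition.

**(A)** There is no $Q\in\mathcal P$ such that $Q=0$ and $\partial_\nu Q=\partial_\nu f$ on a neighborhood of $z_0$ in $\partial G$.

For such $f$, all $N\ge2$ and all $R\in\Sigma_N^0(G)$, we prove in sections 3 and 5 that

$$\|f-R\|\ge cN^{-\min(r,\,5/2)},\tag{3}$$

$$\|\nabla(f-R)\|\ge cN^{-1/2}(\log N)^{-10}\qquad(r\ge2).\tag{4}$$

The lines may depend on $f$ and may be arbitrarily close together, and the $c_j$ are unrestricted. By (4), no choice of $r$ improves on the exponent that piecewise linear finite elements have in the energy norm.

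Call a bounded convex domain an *oval* if its boundary is $C^\infty$ with positive curvature. Call $G=G_1\setminus\overline{G_0}$ a *ring* if $G_0,G_1$ are ovals and $\overline{G_0}\subset G_1$. For a ring, we construct in section 7 networks in $\Sigma_N^0(G)$ with prescribed nodes such that

$$\|f-R\|\le CN^{-\min(s/2,\,r,\,5/2)}\|f\|_{W^s},\qquad s>1,\ s\ne2r,\tag{5}$$

for all $f\in W^s$ that vanish on $\partial G$. For smooth $f$ and $r\ge2$, the gradient error is $O(N^{-1/2})$. It follows that on a ring the order (2) survives the boundary condition exactly when $r\le4$.

The source of (3) and (4) is not local. A network that vanishes on a curved arc equals a single polynomial in most of a layer of thickness $N^{-2}$ along the arc. The errors in that layer are only of orders $N^{-3}$ and $N^{-1}$, and on an oval these orders can be reached for smooth $f$ and $r\ge3$ (section 8). At a concave arc, the lines that build the layer continue into the domain. We show that the error they carry with them is larger by essentially a factor $N^{1/2}$, and that the other nodes cannot cancel it.

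Earlier sharp estimates for these networks concern approximation without boundary conditions. Petrushev [11] extended (2) to higher dimensions, and Siegel and Xu [14] obtained the order $N^{-r}$ for very smooth targets. Liu, Mao and Xu [8] estimated derivatives; their gradient error on $W^{r+1/2}$ is $O(N^{-(2r-1)/4})$. The saturation bounds in [9,10] depend on the separation of the nodes. Boundary conditions are usually imposed by a penalty [16] or by modifying the network so that it is no longer of the form (1), as in [15]. Deep ReLU networks with zero boundary values are treated in [7], and piecewise polynomials vanishing on conics in [5]. The closest antecedent of our argument is the observation of Chui, Li and Mhaskar [4] that one hidden layer cannot localize. We know of no earlier bounds of the form (3) or (4).

Constants $c,C>0$ may depend on $G,r,s$ and, in sections 2–5, on $f$. They never depend on $N$ or $R$. The least errors decrease with $N$, so it suffices to prove (3) and (4) for large $N$ and for networks with at most $\eta N$ nodes, where $\eta>0$ is fixed.

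## 2. Networks near a concave arc

In sections 2–5, $f$ is as in (A) and is extended to a function in $C_0^\infty(\mathbf R^2)$. Let $\Gamma$ be a short closed boundary arc with $z_0$ in its interior. Parametrize it as $z(\theta)$, $\theta\in\Theta$, where $\mathbf e_\theta=(\cos\theta,\sin\theta)$ is the normal pointing into $G$.

The *frame at $\theta$* is the Cartesian system $(x,y)$ with origin $z(\theta)$ and $y$-axis along $\mathbf e_\theta$. There is $0<x_0\le1$ such that, in each frame, the part of $G$ in $[-x_0,x_0]^2$ is given by

$$y>\gamma_\theta(x),\qquad -Cx^2\le\gamma_\theta(x)\le-cx^2.\tag{6}$$

In the frame at $z_0$, the compact set $\{y\ge0,\ x_0/4\le|z-z_0|\le x_0/2\}$ lies in $G$. Choose $0<x_1\le x_0$ so that its distance from $\partial G$ is at least $4x_1$. Every line passing within $2x_1$ of $z_0$ then contains a *deep segment*: a segment in $G$ of length $x_0/4$ at distance at least $2x_1$ from $\partial G$. Finally, shorten $\Gamma$ so that it lies within $x_1/2$ of $z_0$ and $|\Theta|\le1/2$.

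**Lemma 1**
There are $\eta,c_0\in(0,1)$ with the following property. If $N$ is large and $R\in\Sigma^0_{\lfloor\eta N\rfloor}(G)$, then there are a polynomial $Q\in\mathcal P$ vanishing on $\Gamma$ and a measurable set $\Theta^*\subset\Theta$ such that

$$\int_{\Theta^*}|\partial_\nu(f-Q)(z(\theta))|\,d\theta\ge c,\tag{7}$$

and for every $\theta\in\Theta^*$:

(i) the angles $\psi_j\in[0,\pi/2]$ between the lines of $R$ and the tangent at $z(\theta)$ satisfy $\#\{j:\psi_j\le s\}\le Ns$ for all $s>0$;

(ii) each line of $R$ with an equation $y=ax+b$ in the frame at $\theta$ satisfies $|b|\ge2c_0|a|/N$;

(iii) no line meets the closed disk of radius $c_0N^{-2}$ about $z(\theta)$, and $R=Q$ in this disk.

*Proof*
The lines divide $\Gamma$ into finitely many open arcs. Near each of them, $R$ equals a polynomial that vanishes on that arc. The polynomials of two arcs with a common endpoint $v$ differ by a homogeneous form of degree $k$ in $z-v$, and this form vanishes to infinite order along $\Gamma$ at $v$. In the frame at $v$, the monomials $x^{k-i}y^i$ vanish along $\Gamma$ to the distinct orders $k+i$. Hence the form is zero, and all the arcs have the same polynomial $Q$.

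Mark, with multiplicity, both normal angles of each line, the parameters of its intersections with $\Gamma$, and the endpoints of $\Theta$. There are at most $4\eta N+2$ marks. Let $\Theta^*$ consist of the $\theta\in\Theta$ that have at most $Ns$ marks within distance $s$, for every $s>0$. Then (i) holds, and the weak type inequality for the maximal function gives $|\Theta\setminus\Theta^*|\le C(\eta+1/N)$.

As $Q$ ranges over the elements of $\mathcal P$ that vanish on $\Gamma$, the functions $\partial_\nu(f-Q)$ form a finite-dimensional affine space. By (A), it does not contain zero. Their $L_1(\Theta)$ norms are therefore bounded below and comparable to their uniform norms. This gives (7) for small $\eta$.

Let $\theta\in\Theta^*$. No mark is closer to $\theta$ than $1/N$. So $\psi_j\ge1/N$, and for small $c_1$ no line meets the graph of $\gamma_\theta$ over $|x|\le c_1/N$. If $b<0$, this gives $b+c_1|a|/N\le0$. If $b>0$, it gives

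$$b-c_1|a|/N\ge-Cc_1^2N^{-2}\ge-Cc_1^2|a|/N.$$

Thus (ii) holds with $c_0=c_1/4$ when $c_1$ is small. The distance from $z(\theta)$ to the $j$th line is then at least $2c_0N^{-1}\sin\psi_j>c_0N^{-2}$, and this also holds for vertical lines. This proves (iii). □

## 3. A lower bound in $L_2(G)$

We transport the error from the boundary into the domain by an inequality for exponential sums. Its starting point (8) is a Nikolskii inequality for shift-invariant spaces, of the kind studied by Borwein and Erdélyi [2]. Let $I:=[-x_0,x_0]$.

**Lemma 2**
Let $p(x)=\sum_{j=1}^K\beta_je^{i\lambda_jx}$ with real $\lambda_j$. If $B\subset I$ and $|B|\le c/K$ with $c$ sufficiently small, then

$$|p(0)|^2\le CK\int_{I\setminus B}|p|^2.$$

*Proof*
Take an orthonormal basis $(p_i)$ of the span of the exponentials in $L_2[0,d]$. At some point of $[0,d]$ we have $\sum|p_i|^2\le K/d$. The span is translation invariant, so

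$$|p(x)|^2\le\frac Kd\int_{x-d}^{x+d}|p|^2,\qquad x\in\mathbf R.\tag{8}$$

By the weak type inequality there is $b\in[x_0/2,x_0]$ such that the maximal function of $\chi_B$ is at most $C|B|$ at both $b$ and $-b$. Let $X$ be the maximum of $(b-|x|)|p(x)|^2$ on $[-b,b]$. Apply (8) at a point where it is attained, with $d=(b-|x|)/2$. On $[x-d,x+d]$ we have $|p|^2\le X/d$, and $B$ meets this interval in measure at most $C|B|d$. Hence

$$X/2\le K\int_{I\setminus B}|p|^2+CK|B|X.$$

The last term can be absorbed, and $|p(0)|^2\le X/b$. □

Let $R$ be as in lemma 1, and put $u:=f-R$ and $u_\theta(y):=u(z(\theta)+y\mathbf e_\theta)$. For an integer $m\ge1$, let $h_m:=c_0mN^{-2}$. Let $E_m(\theta)$ be the distance in $L_2[0,h_m]$ from $u_\theta$ to the univariate polynomials of degree $\le k$.

**Lemma 3**
There is $c_2\in(0,1)$ such that, for large $N$ and $1\le m\le c_2N^{1/3}$,

$$\int_{\Theta^*}E_m(\theta)^2\,d\theta\le Cm^{5/2}\big(N^{-1}\|u\|^2+h_m^{2r+1}\big).\tag{9}$$

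*Proof*
Put $h:=h_m$, $\alpha:=m/N$ and $t:=hm^{-1/(4r)}$. Fix $\theta\in\Theta^*$, and write the nonvertical lines as $y=a_jx+b_j$ in the frame at $\theta$. For $\tau\in[\alpha,2\alpha]$ define the cluster

$$\mathcal C:=\{j:\max(|a_j|,|b_j|)\le\tau\}.$$

By lemma 1, it has at most $2m$ members and includes every line that meets $\{0\}\times[0,h]$.

For $j\in\mathcal C$ and $l\notin\mathcal C$, let $B_{jl}$ be the set of $x\in I$ for which $(x,a_jx+b_j)$ is within $2rt$ of the $l$th line. We shall choose $\tau$ so that these sets are small.

If $\psi_l>4\alpha$, the two lines make an angle of at least $\psi_l/2$, so $|B_{jl}|\le Ct/\psi_l$. By (i), $\sum_l1/\psi_l\le CN\log N$. These pairs therefore contribute a measure of at most $CmNt\log N$.

At most $4m$ lines have $\psi_l\le4\alpha$. For two of them, put $d_{jl}:=\max(|a_j-a_l|,|b_j-b_l|)$. Then $|B_{jl}|\le Ct/d_{jl}$, while a uniformly distributed $\tau$ separates the two lines with probability at most $d_{jl}/\alpha$. So for some $\tau$ these pairs contribute at most $Cm^2t/\alpha=CmNt$. We fix such a $\tau$.

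Let $B$ be the union of all the $B_{jl}$ and of $\{|x|\le C_1\sqrt\alpha\}$, with $C_1$ large. Then

$$m|B|\le C(m^3/N)^{1/2}+Cm^{3-1/(4r)}N^{-1}\log N\le Cc_2^{3/2}+o(1).\tag{10}$$

Hence lemma 2 applies with $K=2m$ if $c_2$ is small.

Let $U(\theta)$ be the set of $z\in G$ such that some line passes within $rt$ of $z$ and every such line has $\psi_j\le2\alpha$. Suppose that $x\in I\setminus B$ and that $(x,y)$ is within vertical distance $rt$ of a line of the cluster. Then $|y|\le C\alpha$, so the point lies in $G$ by (6) and the choice of $C_1$. It is farther than $rt$ from all lines outside the cluster, and therefore belongs to $U(\theta)$.

Let $\Delta$ be the $r$th difference in $y$ with a step in $(0,t]$. Put $g:=\Delta R_{\mathcal C}$, where $R_{\mathcal C}$ is the part of (1) with $j\in\mathcal C$. Then $g=\sum_{j\in\mathcal C}g_j(y-a_jx)$, with bounded, compactly supported $g_j$. Its Fourier transform in $y$ is $\sum\hat g_j(\xi)e^{-ia_j\xi x}$. Lemma 2 and Plancherel's theorem give

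$$\int_{\mathbf R}|g(0,y)|^2dy\le Cm\int_{I\setminus B}\int_{\mathbf R}|g(x,y)|^2\,dy\,dx.$$

If $x\in I\setminus B$ and $g(x,y)\ne0$, the vertical segment used by $\Delta$ meets a line of the cluster. It therefore lies in $U(\theta)$ and meets no line outside the cluster, so $g=\Delta R=-\Delta u+O(t^r)$. These points $(x,y)$ occupy an area of at most $Cmt$. The same identity holds at $x=0$ whenever the segment lies in $[0,h]$. Consequently the $r$th modulus of smoothness satisfies

$$\omega_r(u_\theta,t)^2_{L_2[0,h]}\le Cm\int_{U(\theta)}|u|^2+Cm^2h^{2r+1}.\tag{11}$$

By Whitney's theorem, $E_m(\theta)^2$ is at most $C(h/t)^{2r}=Cm^{1/2}$ times the left side of (11). A given point belongs to $U(\theta)$ only for a set of $\theta$ of measure at most $C\alpha$. Integration over $\Theta^*$ now gives (9). □

**Theorem 4**
Let $z_0\in\partial G$ be a point of negative curvature, and let $f\in C^\infty(\overline G)$ vanish on $\partial G$ and satisfy (A). Then (3) holds for all $N\ge1$ and $R\in\Sigma_N^0(G)$.

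*Proof*
By (A), $f\notin\mathcal P$. Hence some $r$th directional derivative of $f$ is bounded away from zero on a small square in $G$ with two sides in that direction. Cut each segment of the square in this direction into $2N$ equal parts. For almost every segment, $R$ is a polynomial on at least $N$ of the parts, and each of these contributes at least $cN^{-2r-1}$ to the squared error. Thus $\|f-R\|\ge cN^{-r}$, which settles $r\le2$.

Let $r\ge3$, and let $R$ be as in lemma 1. Denote by $p_m$ the polynomial that attains $E_m(\theta)$, for $m=1,2,4,\dots,M$, where $M$ is the largest power of two not exceeding $c_2N^{1/3}$. By (iii) and Taylor's formula,

$$p_1'(0)=\partial_\nu(f-Q)(z(\theta))+O(N^{-2}).$$

The remainder does not depend on $Q$, since $Q$ is reproduced exactly. Equivalence of norms on polynomials gives

$$|p_{m/2}'(0)-p_m'(0)|\le Ch_m^{-3/2}E_m(\theta),\qquad|p_M'(0)|\le Ch_M^{-3/2}\|u_\theta\|_{L_2[0,h_M]}.$$

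We add these estimates, take norms in $L_2(\Theta^*)$, and use (7) and (9). Since $h_M\asymp N^{-5/3}$,

$$c\le CN^{5/2}\|u\|\Big(1+\sum_m m^{-1/4}\Big)+C\sum_m m^{5/4}h_m^{r-1}+CN^{-2}.$$

The first sum is bounded because $m$ is dyadic, and the second tends to zero. Hence $\|u\|\ge cN^{-5/2}$. □

## 4. Elimination of large weights

For the gradient we must treat distances from $\Gamma$ up to about $1/N$, which is beyond the range of lemma 3. We shall use kernels that annihilate the nodes only approximately. This requires a bound on the weights, which we now show can be assumed.

A *cut* is a function $P\chi_H$, where $P\in\mathcal P$ and $H$ is a half-plane; its line is $\partial H$. We use the Remez inequality (see [3]) in the form

$$\sup_S|P|\le\frac C{|S|}\int_E|P|,\qquad E\subset S,\quad|E|\ge|S|/4,\tag{12}$$

where $S$ is a square or an interval and $P$ has degree $\le k$.

Put $\varepsilon:=\exp(-\log^4N)$. Let $B_0$ be the open disk of radius $x_1$ about $z_0$, and let $G'$ be the set of points of $G\cap B_0$ at distance at least $\varepsilon$ from the boundary of $G\cap B_0$.

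**Lemma 5**
Let $N$ be large, and let $g$ be a sum of at most $N$ cuts with $\|g\|\le1$. Then there is a function $\tilde g$, the sum of an element of $\mathcal P$ and of cuts along lines of $g$, such that

$$\|g-\tilde g\|_{L_1(G')}\le\varepsilon^{1/3},\qquad|\tilde g(z)|\le C\varepsilon^{-r}(1+|z|)^k,\quad z\in\mathbf R^2.\tag{13}$$

*Proof*
Fix a disk $D\supset\overline G$. The distance between lines $\ell=0$ and $\ell'=0$, with unit gradients, will mean $\min_\pm\sup_D|\ell\pm\ell'|$. The *size* of a cut $P\chi_H$ is the supremum of $|P|$ over the points of $D$ within $\varepsilon$ of $\partial H$.

The distances of the lines from $z_0$ miss some open subinterval of $[x_1,2x_1]$ of length $x_1/(N+1)$. Call a cut *far* if its distance is above this interval. Far cuts are polynomials on $B_0$. The other lines have deep segments and are at distance at least $x_1/(N+1)$ from the far lines.

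Let $J:=\lfloor\log_2N\rfloor+1$ and $\varepsilon_i:=\varepsilon N^{-6(J+1-i)}$. Let $Z_i$ be the closed $\varepsilon_i$-neighborhood of the union of all the lines. We claim that for $i=0,\dots,J$, the function $g$ is on $D\setminus Z_i$ the sum of

- an element of $\mathcal P$ and the far cuts,
- *tame* cuts, each of size at most $\Lambda_i$,
- at most $2^{-i}N$ *wild* cuts.

Here the tame and wild cuts number at most $N$ and lie along lines of $g$ that are not far. The bounds are $\Lambda_0=0$ and $\Lambda_{i+1}=e^{C\log^2N}(\Lambda_i+\varepsilon^{-1/2})$. For $i=0$, we declare all cuts that are not far to be wild.

Assume the claim for some $i<J$. Call a wild cut $P\chi_H$ *isolated* if the lines of all other wild cuts are at distance more than $\rho:=N^5\varepsilon_i$ from its line. For such a cut, consider the squares $S$ of side $\sigma:=N^2\varepsilon_i$ that are centered on its deep segment and have two sides parallel to it.

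A line at distance more than $\rho$ from $\partial H$ meets $S$ only for a set of centers of length at most $C\sigma/\rho=CN^{-3}$. Also, the integral of $\|g\|^2_{L_2(S)}$ over the centers is at most $\sigma$. So for at least half of the centers, $S$ meets no far line and no other wild line, and $\|g\|^2_{L_2(S)}\le C\sigma$.

On such a square, each tame cut is either a polynomial or bounded by $\Lambda_i$. Hence

$$g=q+P\chi_H+O(N\Lambda_i)\quad\text{on }S\setminus Z_i,\qquad q\in\mathcal P.$$

The set $Z_i$ covers a fraction $O(1/N)$ of $S$. We apply (12) to $q$ on one side of $\partial H$ and to $q+P$ on the other, and find

$$\sup_S|P|\le C(N\Lambda_i+\sigma^{-1/2}).$$

We extend this bound along $\partial H$ by the univariate case of (12). We then extend it in the normal direction, at the cost of a factor $C(\varepsilon/\sigma)^k$. Since $\varepsilon/\sigma\le e^{C\log^2N}$, the size of the cut is at most $\Lambda_{i+1}$. All isolated cuts are now declared tame.

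Join two of the remaining wild cuts if their lines are within $\rho$ of each other. Every connected component has at least two members and diameter at most $N\rho=\varepsilon_{i+1}$. Replacing a half-plane by its complement changes a cut only by a sign and a polynomial. We may therefore assume that the half-planes of a component agree on $D\setminus Z_{i+1}$, and add its cuts to form a single one. This at least halves the number of wild cuts and proves the claim.

At stage $J$ no wild cut is left, and $\Lambda_J\le e^{C\log^3N}\varepsilon^{-1/2}\le\varepsilon^{-3/5}$. Let $\tilde g$ be the resulting sum, with each far cut replaced by the polynomial that it equals on $B_0$. Then $\tilde g=g$ on $(G\cap B_0)\setminus Z_J$.

Cover $Z_J\cap G'$ by the squares of a grid of side $N^2\varepsilon_J$ that meet it. They lie in $G\cap B_0$ and have total area at most $\varepsilon$. On each of them $\tilde g$ is a polynomial plus $O(N\Lambda_J)$, so (12) gives

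$$\|\tilde g\|_{L_1(S)}\le C\|g\|_{L_1(S)}+CN\Lambda_J|S|.$$

Therefore $\|g-\tilde g\|_{L_1(G')}\le C\varepsilon^{1/2}+CN\varepsilon^{2/5}\le\varepsilon^{1/3}$.

Finally, the sum of the tame cuts is bounded by $CN\Lambda_J\varepsilon^{-k}(1+|z|)^k$. Since $\|\tilde g\|_{L_1(G')}\le C$, the polynomial part of $\tilde g$ also obeys the second bound in (13). □

## 5. A lower bound for the gradient

Let $r\ge2$, $\delta:=N^{-2r}$ and $n:=\lceil\log^5N\rceil$, and let $\mathbf e$ be the inner normal at $z_0$. Take a smooth probability density $\phi_0$ supported in the unit disk about $3\mathbf e$, and put $\phi(z):=\delta^{-2}\phi_0(z/\delta)$. On the support of $\phi$ we have $|z|\le4\delta$ and $z\cdot\mathbf e_\theta\ge\delta$ for all $\theta\in\Theta$. In this section $\hat v(\xi):=\int v(z)e^{i\xi\cdot z}dz$.

Given unit vectors $d_1,\dots,d_N$, choose $d_j^\theta=\pm d_j$ with $d_j^\theta\cdot\mathbf e_\theta\ge0$, and define

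$$F_\theta(\xi):=\sum_{j=1}^N\frac n{n-i\xi\cdot d_j^\theta},\qquad m_\theta:=1-(1+F_\theta)^{-n},\qquad\hat K_\theta:=m_\theta\hat\phi.$$

The power $(1+F_\theta)^{-n}$ plays the role of the quenching function in Carleman's formula (see [1]).

**Lemma 6**
The kernels $K_\theta$ have the following properties.

(i) $|1-m_\theta(\xi)|\le1$ on $\mathbf R^2$. Moreover, $|1-m_\theta(\xi)|\le(2/3)^n$ if $|\xi|\le\sqrt N$ or if $|\xi\cdot d_j|\le1$ for some $j$.

(ii) $\|K_\theta\|_\infty\le C\delta^{-2}$ and $\|K_\theta(\cdot-z(\theta))\|_{L_2(\mathbf R^2\setminus G')}\le C\delta^{-1}e^{-cn}$.

(iii) If $w$ is measurable and $|w|\le1$, then $\Psi:=\int_\Theta w(\theta)K_\theta(\cdot-z(\theta))\,d\theta$ satisfies

$$\|\Psi\|^2_{L_2(\mathbf R^2)}\le CN\log^{19}N.\tag{14}$$

*Proof*
We have $\operatorname{Re}F_\theta=\sum_jn^2/(n^2+(\xi\cdot d_j)^2)$. This is positive everywhere, and it is at least $1/2$ on the sets named in (i). This proves (i) and the uniform bound in (ii).

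The function $m_\theta(\xi+i\zeta)$ is holomorphic and bounded by $2$ in the tube where $n+\zeta\cdot d_j^\theta>0$ for all $j$, because $\operatorname{Re}F_\theta>0$ there. For such $\zeta$, a shift of the contour and Plancherel's theorem give

$$\|K_\theta e^{-\zeta\cdot z}\|_{L_2(\mathbf R^2)}\le2\|\phi e^{-\zeta\cdot z}\|_{L_2(\mathbf R^2)}.$$

Taking $\zeta=t\mathbf e_\theta$ with $t\to\infty$ shows that $K_\theta$ is supported in $\{z\cdot\mathbf e_\theta\ge\delta\}$. Taking $\zeta=(\pm n/2,0)$ and $(0,\pm n/2)$ shows that its $L_2$ norm on $\{|z|>x_1/4\}$ is at most $C\delta^{-1}e^{-cn}$. By (6), the rest of its support, translated by $z(\theta)$, lies in $G'$. This proves (ii).

For (iii), write $\xi=\tau\mathbf e_\omega$. Then

$$\tau\partial_\tau F_\theta=-F_\theta+\sum_j\frac{n^2}{(n-i\xi\cdot d_j^\theta)^2},$$

and the last sum has modulus at most $\operatorname{Re}F_\theta$. Hence $|m_\theta|+|\tau\partial_\tau m_\theta|\le3n\min(1,|F_\theta|)$. For $\lambda\ge1$ and $\lambda/2\le\tau\le4\lambda$, the square of this quantity is at most

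$$M(\lambda,\omega):=Cn^2\sum_j\frac n{n+\lambda|\mathbf e_\omega\cdot d_j|}.$$

This bound does not depend on $\theta$, and

$$\lambda\int_0^{2\pi}M(\lambda,\omega)\,d\omega\le Cn^3N\log(2\lambda).\tag{15}$$

Put $t(\theta):=z(\theta)\cdot\mathbf e_\omega$. We majorize $\chi_{[\lambda,2\lambda]}$ by a smooth bump supported in $[\lambda/2,4\lambda]$, expand the square, and integrate by parts once in $\tau$. This gives

$$\int_\lambda^{2\lambda}\Big|\int_\Theta w(\theta)e^{i\tau t(\theta)}m_\theta(\tau\mathbf e_\omega)\,d\theta\Big|^2d\tau\le CM(\lambda,\omega)\iint\min\Big(\lambda,\frac1{|t(\theta)-t(\theta')|}\Big)d\theta\,d\theta'.\tag{16}$$

The curvature of $\Gamma$ does not vanish, so $|t'(\theta)|\asymp|\sin(\theta-\omega)|$. Let $t^*$ be the value of $t$ at a point of $\Theta$ where this sine is least in modulus. Then $|t-t^*|\le C|t'|^2$, and the image of $d\theta$ under $t$ has density at most $C|t-t^*|^{-1/2}$ on a bounded interval.

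The kernel $\min(\lambda,1/|t|)$ changes by a bounded factor over distances $1/\lambda$. We may thus replace this density by $C\min(\lambda,1/|t-t^*|)^{1/2}$. The squared $L_2$ norm of the latter and the $L_1$ norm of the kernel, both over bounded intervals, are $O(\log2\lambda)$. So the double integral in (16) is $O(\log^22\lambda)$.

By (15) and (16), the annulus $\lambda\le|\xi|\le2\lambda$ contributes at most $Cn^3N\log^3(2\lambda)\min(1,(\delta\lambda)^{-2})$ to $\int|\hat\Psi|^2$. The unit disk contributes $O(1)$. Summation over dyadic $\lambda$ gives $Cn^3N\log^4N$, which is (14). □

**Theorem 7**
Let $r\ge2$, and let $G$ and $f$ be as in theorem 4. Then (4) holds for all $N\ge2$ and $R\in\Sigma_N^0(G)$.

*Proof*
Let $R$ be as in lemma 1. We may assume that $\|\nabla(f-R)\|\le1$. Then $g:=\partial_{\mathbf e}R$ is a sum of at most $N$ cuts and has bounded norm. Lemma 5 provides $\tilde g$ satisfying (13) up to a constant factor. Let $d_1,\dots,d_N$ include the directions of all lines of $R$.

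Fix a real Schwartz function $\varphi$ such that $\varphi\ge1$ on $\overline G$ and $\hat\varphi$ is supported in the unit disk. Put

$$V:=\varphi\,(\partial_{\mathbf e}f-\tilde g),\qquad a(\theta):=\int V(z(\theta)+z)\phi(z)\,dz.$$

By (13), $\|V\|_{L_2(\mathbf R^2)}\le C\varepsilon^{-r}$. Both $\varepsilon^{1/3}$ and $\varepsilon^{-r}e^{-cn}$ decay faster than any power of $N$. All terms $o(1)$ below are uniform in $R$ and $\theta$.

Let $\theta\in\Theta^*$. By (13), replacing $\tilde g$ by $g$ changes $a(\theta)$ by $o(1)$. By lemma 1, $g=\partial_{\mathbf e}Q$ on the region of integration. Moreover, $\nabla Q$ has bounded $L_2$ norm on a half-disk of radius $c_0N^{-2}$, so its coefficients are $O(N^{2k})$. Since $N^{2k}\delta\to0$ and $f-Q$ vanishes on $\Gamma$,

$$a(\theta)=\varphi(z(\theta))\,(\mathbf e\cdot\mathbf e_\theta)\,\partial_\nu(f-Q)(z(\theta))+o(1).$$

By (7), $\int_{\Theta^*}|a|\ge c$.

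A cut along a line of direction $d_j$ is annihilated by $\partial_{d_j}^r$. The Fourier transform of $\varphi\tilde g$ is therefore supported in the strips $|\xi\cdot d_j|\le1$. That of $\varphi\,\partial_{\mathbf e}f$ is a fixed integrable function. By lemma 6(i),

$$a(\theta)=\int V(z(\theta)+z)K_\theta(z)\,dz+o(1).$$

Now take $w=\chi_{\Theta^*}\operatorname{sign}a$. By lemma 6(ii) and (13),

$$c\le\Big|\int_{\mathbf R^2}V\Psi\Big|+o(1)=\Big|\int_{G'}\varphi\,\partial_{\mathbf e}(f-R)\,\Psi\Big|+o(1).$$

The theorem follows from (14) and the Cauchy–Schwarz inequality. □

## 6. Correction of boundary values

We turn to upper bounds. An *$h$-mesh* on the boundary of an oval is a cyclic sequence of points $v_i$ whose consecutive arc distances lie between $ch$ and $Ch$, with $h$ small. Let $S_i$ be the open region between the arc and the chord from $v_i$ to $v_{i+1}$.

For $1\le b-a\le r$, let $\ell_{ab}$ be the affine function with unit gradient that vanishes at $v_a,v_b$ and is positive on the short arc between them. Within the oval, $(\ell_{ab})_+^k$ is supported on a cap of length $\asymp h$ and height $\asymp h^2$.

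The basis in the next proof is dual to a Berzolari–Radon interpolation set (see [12]).

**Lemma 8**
Suppose that the lines of a network $R$ meet the boundary of an oval only at points of an $h$-mesh. Then there is a network $TR=\sum c_{ab}(\ell_{ab})_+^k$ that equals $R$ on every $S_i$ and satisfies

$$|c_{ab}|\le Ch^{-2k}\|R\|_{L_\infty(S_a)}.\tag{17}$$

*Proof*
On $S_i$, $R$ equals some $Q_i\in\mathcal P$. The functions $\ell_{ab}$ that are positive on $S_i$ are those with $a\le i<b$, and their number is $r(r+1)/2=\dim\mathcal P$.

Let $w$ be $h^2$ times the outer unit normal at $v_i$. For these pairs $(a,b)$, evaluation of the polar form defines linear functionals $\lambda_{ab}$ on $\mathcal P$ such that

$$\lambda_{ab}(\ell^k)=(\partial_w\ell)^{r-(b-a)}\prod_{a<j<b}\ell(v_j)$$

for all affine $\ell$. The number $h^{-2k}\lambda_{ab}(\ell_{a'b'}^k)$ is zero unless $[a,b]\subset[a',b']$. It is always bounded, and it is bounded below when $(a,b)=(a',b')$. The matrix of these numbers is thus triangular with bounded inverse. In particular, the $\ell_{ab}^k$ with $a\le i<b$ form a basis of $\mathcal P$.

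Scale the tangential and normal coordinates at $v_i$ by $h^{-1}$ and $h^{-2}$. Then $w$, the relevant points $v_j$ and $S_i$ become bounded, and $S_i$ contains a disk of fixed radius. Hence $|\lambda_{ab}(Q_i)|\le C\|Q_i\|_{L_\infty(S_i)}$, and the coefficients of $Q_i$ in this basis are at most $Ch^{-2k}\|R\|_{L_\infty(S_i)}$.

It remains to check that these coefficients do not depend on $i$. The $r$ polynomials $\ell_{ib}^k$ are independent, so they span the homogeneous forms of degree $k$ in $z-v_i$. The difference $Q_i-Q_{i-1}$ and the polynomials $\ell_{ai}^k$ are such forms. Hence $Q_{i-1}$ and $Q_i$ have the same coefficient of $\ell_{ab}^k$ whenever $a<i<b$. □

**Lemma 9**
Let $G$ be a ring with a $1/N$-mesh on each boundary curve, where $N$ is large. Suppose that the lines of $R$ meet $\partial G$ only at mesh points, and that $|R|\le X$ on all the regions $S_i$ of both meshes. Then, by adding $O(N)$ nodes that depend only on the meshes, one obtains a network $R^*$ that vanishes on $\partial G$ apart from finitely many points and satisfies

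$$\|R-R^*\|\le CXN^{-1/2},\qquad\|\nabla(R-R^*)\|\le CXN^{3/2}\quad(r\ge2).\tag{18}$$

*Proof*
Let $T_1R$ and $\sum c_{ab}(\ell_{ab})_+^k$ be the networks of lemma 8 for $G_1$ and $G_0$ respectively. Choose $\sigma\asymp N^{-2}$ such that $\ell_{ab}<\sigma$ on $\overline{G_0}$, and put

$$B_{ab}:=\sum_{l=0}^r(-1)^l\binom rl(\ell_{ab}-l\sigma)_+^k.$$

This ridge B-spline equals $(\ell_{ab})_+^k$ on $\overline{G_0}$. It is $O(\sigma^k)$ and is supported in the strip $0\le\ell_{ab}\le r\sigma$.

The lines of $B_{ab}$ cross $\partial G_1$ at angles bounded below. Their crossing points can therefore be completed to a $\sigma$-mesh on $\partial G_1$. Let $T_{ab}$ be the operator of lemma 8 for that mesh. By (17), $T_{ab}B_{ab}$ has only $O(1)$ nonzero terms. Define

$$R^*:=R-T_1R-\sum c_{ab}(B_{ab}-T_{ab}B_{ab}).$$

The functions $T_1R$ and $T_{ab}B_{ab}$ are zero near $\overline{G_0}$. Hence $R^*$ vanishes on both curves.

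By (17), each of the corrections is $O(X)$ in $G$. Up to constants, their gradients and the areas of their supports in $G$ are bounded as follows.

| Function | Gradient | Area |
|---|---|---|
| $T_1R$ | $XN^2$ | $N^{-2}$ |
| $c_{ab}B_{ab}$ | $XN^2$ | $N^{-2}$ |
| $c_{ab}T_{ab}B_{ab}$ | $XN^4$ | $N^{-6}$ |

There are $O(N)$ pairs $(a,b)$, so (18) follows once we know that their supports have bounded overlap.

Let $p$ be the support function of $G_0$, and let $\vartheta_{ab}$ be the angle of $\nabla\ell_{ab}$. For $z\in G$, put $q(\vartheta):=z\cdot\mathbf e_\vartheta-p(\vartheta)$. If $z$ lies in the support of the term $(a,b)$, then $|q(\vartheta_{ab})|\le C\sigma$. Now $q'$ is bounded and $q''+q=-(p''+p)\le-c$. So the set $\{|q|\le C\sigma\}$ is covered by $O(1)$ intervals of length $1/N$. Each such interval contains $\vartheta_{ab}$ for only $O(1)$ pairs. □

## 7. Approximation on a ring

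**Theorem 10**
Let $G$ be a ring. For each $N$ there is a set of at most $N$ nodes whose span contains a linear space $Y_N\subset\Sigma_N^0(G)$ with the following properties.

(i) If $s>1$, $s\ne2r$, and $f\in W^s$ vanishes on $\partial G$, then some $R\in Y_N$ satisfies (5).

(ii) If $r\ge2$ and $f\in C^\infty(\overline G)$ vanishes on $\partial G$, then some $R\in Y_N$ satisfies $\|f-R\|\le C_fN^{-\min(r,5/2)}$ and $\|\nabla(f-R)\|\le C_fN^{-1/2}$.

*Proof*
It suffices to use $O(N)$ nodes for large $N=4^J$. After a change of scale, $\overline{G_1}$ lies in the disk $|z|<1/4$. Extend $f$ to $\mathbf R^2$, and assume that the extension has Sobolev norm $1$. We apply the construction of [6] to each dyadic block of $f$, with knots chosen so that lemma 9 can be used.

*The nodes.* For $0\le j\le J$, put

$$n_j:=2^j,\qquad L_j:=\big\lceil2^{-j}N\big((j+1)^{-2}+(J-j+1)^{-2}\big)\big\rceil.$$

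Then $L_j\ge n_j$ and $\sum n_jL_j\le CN$. At level $j$ we use the lines $z\cdot\mathbf e_\omega=t$ with $\omega\in\Omega_{n_j}:=\{l\pi/n_j:1\le l\le n_j\}$. For each $\omega$ we take one knot $t$ in each interval $[i/L_j,(i+\frac12)/L_j]$. Only the knots in $[-1/4,1/4]$ give nodes. We add $\dim\mathcal P$ nodes whose lines miss $\overline{G_1}$ and which span $\mathcal P$ there.

We choose the knots one at a time, in order of increasing $j$, so that all crossing points on each curve are at least $\kappa/N$ apart. To see that this is possible for small $\kappa$, consider a knot of level $j$. Its interval corresponds to at most two arcs $\gamma$ on each curve. Let $\beta$ be the largest modulus on $\gamma$ of the derivative of $z\cdot\mathbf e_\omega$ with respect to arc length. Positive curvature gives $\beta|\gamma|\le C/L_j$. The number of earlier crossing points within $1/N$ of $\gamma$ is at most

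$$C\sum_{i\le j}n_i(L_i|\gamma|+1)\le CN(|\gamma|+1/L_j).$$

Each of them excludes a set of knots of length at most $2\beta\kappa/N$. We also exclude the knots within $\kappa/N$ of the extreme values of $z\cdot\mathbf e_\omega$ on the curves, which keeps the new crossing points apart from each other. The total excluded length is at most $C\kappa/L_j<1/(2L_j)$, so a choice exists. At the end we complete the crossing points to $1/N$-meshes.

*One block.* Let $F$ be a polynomial of degree $<n$, and let $\|F\|_{\mathcal D}$ be its $L_2$ norm on the unit disk. By [6, (7), (12), (18), (19), (35)], there are univariate polynomials $p_\omega$ of degree $<n$ such that

$$F(z)=\sum_{\omega\in\Omega_n}p_\omega(z\cdot\mathbf e_\omega),\qquad\sum_\omega\|p_\omega\|_w^2\le C\|F\|^2_{\mathcal D},\tag{19}$$

where $\|\cdot\|_w$ is the $L_2[-1,1]$ norm with weight $\sqrt{1-t^2}$. On $[-1/2,1/2]$, the Bernstein and Nikolskii inequalities give $\|p_\omega^{(l)}\|_2\le C_ln^l\|p_\omega\|_w$ and $\|p_\omega\|_\infty\le Cn^{1/2}\|p_\omega\|_w$. In particular,

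$$\|F\|_{L_\infty(G_1)}\le Cn\|F\|_{\mathcal D}.\tag{20}$$

Now let $n=n_j$ and $L=L_j$. Let $q_\omega$ be $p_\omega$ times a fixed smooth cutoff that is supported in $[-1/2,1/2]$ and equals $1$ on $[-1/4,1/4]$. Approximate a primitive of $q_\omega$ by a local spline quasi-interpolant of order $r+1$ on our knots. Call the error $\tilde\rho_\omega$, and put $\rho_\omega:=\tilde\rho_\omega'$. Then $q_\omega-\rho_\omega$ is a spline of order $r$, and the standard estimates [13, chapter 6] give

$$L\|\tilde\rho_\omega\|_2+\|\rho_\omega\|_2+L^{-1/2}\|\rho_\omega\|_\infty\le CL^{-r}\|q_\omega^{(r)}\|_2\le C(n/L)^r\|p_\omega\|_w.\tag{21}$$

The errors in different directions are almost orthogonal:

$$\Big\|\sum_\omega\rho_\omega(z\cdot\mathbf e_\omega)\Big\|^2\le C\sum_\omega\big(\|\rho_\omega\|_2^2+n^2\|\tilde\rho_\omega\|_2^2\big).\tag{22}$$

This is a version of the main estimate in [6, section 6]. To prove it, multiply by a function $\varphi$ as in section 5. The Fourier transform of the term $\omega$ is then supported within distance $1$ of $\mathbf R\mathbf e_\omega$. At most $C(1+n^2(1+|\xi|)^{-2})$ of these strips contain a given $\xi$. The term has $L_2(\mathbf R^2)$ norm at most $C\|\rho_\omega\|_2$ and $W^{-1}(L_2(\mathbf R^2))$ norm at most $C\|\tilde\rho_\omega\|_2$, and (22) follows.

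By (19), (21) and (22), there is a network $R_F$ with our nodes such that

$$\|F-R_F\|+N^{-1/2}\|F-R_F\|_{L_\infty(G_1)}\le C(n_j/L_j)^r\|F\|_{\mathcal D}.\tag{23}$$

*Summation.* Let $P_n$ be the best $L_2$ approximation to $f$ on the unit disk by polynomials of degree $<n$. Put $F_0:=P_1$ and $F_j:=P_{2^j}-P_{2^{j-1}}$. Jackson's theorem gives $\|F_j\|_{\mathcal D}\le C2^{-js}$. Let $R:=\sum_{j\le J}R_{F_j}$ and $\mu:=\min(s/2,r)$. For $s\ne2r$,

$$\sum_{j\le J}2^{-js}(n_j/L_j)^r\le\sum_{j\le J}2^{-js}4^{r(j-J)}\min(j+1,J-j+1)^{2r}\le CN^{-\mu}.$$

We use (23) for $j\le J$, and Jackson's theorem with (20) for $j>J$, to obtain

$$\|f-R\|+N^{-1/2}\|f-R\|_{L_\infty(G_1)}\le CN^{-\mu}.$$

The regions $S_i$ lie within $CN^{-2}$ of $\partial G$, where $f=0$. By the Sobolev embedding, $f$ is Hölder continuous with exponent $\min((s-1)/4,1)$. Thus lemma 9 applies with

$$X\le C(N^{1/2-\mu}+N^{-2}),$$

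and $R^*$ satisfies (5). We take for $Y_N$ the networks with zero boundary values in the span of all the nodes used. This proves (i).

If $f$ is smooth, then $\|F_j\|_{\mathcal D}$ decays faster than any power of $n_j$, while $L_j\ge Nn_j^{-3}$. In place of (21) we may use

$$\|\rho_\omega\|_\infty+L^{-1}\|\rho_\omega'\|_\infty\le CL^{-r}\|q_\omega^{(r)}\|_\infty\le CL^{-r}n^{r+1}\|p_\omega\|_w.$$

The triangle inequality then gives $|f-R|\le C_fN^{-r}$ and $|\nabla(f-R)|\le C_fN^{1-r}$ almost everywhere in $G_1$. Hence $X\le C_fN^{-2}$, and (ii) follows from (18). □

**Corollary 11**
Let $G$ be a ring, $s>1$ and $s\ne2r$. Approximate the functions in the unit ball of $W^s$ that vanish on $\partial G$ by networks in $\Sigma_N^0(G)$. For the best choice of $N$ prescribed nodes, the worst $L_2$ error has exact order $N^{-\min(s/2,r,5/2)}$.

In particular, the order (2) can be achieved with $O(n^2)$ nodes and zero boundary values if $r\le4$. If $r\ge5$, it fails for a fixed $C^\infty$ function, even when the nodes are free.

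*Proof*
The upper bound is theorem 10. The lower bound $cN^{-s/2}$ is the classical estimate for the Kolmogorov widths of a Sobolev ball, applied to functions supported in a disk inside $G$.

Any smooth function on $\partial G$ is the normal derivative of a smooth function that vanishes there. Hence functions satisfying (A) exist, and theorem 4 gives the lower bound $cN^{-\min(r,5/2)}$. For the last two assertions, take $s=r+1/2$ and note that $s/2\le5/2$ exactly when $r\le4$. □

## 8. Examples and further remarks

On the annulus $1<|z|<2$, consider $f(x,y)=(x^2+y^2-1)(4-x^2-y^2)e^x$. Its normal derivative on the inner circle is $6e^{\cos\theta}$, which is not a trigonometric polynomial on any arc. So (A) holds for every $r$. For each $r\ge3$, the least $L_2$ error from $\Sigma_N^0(G)$ has exact order $N^{-5/2}$, and the least gradient error lies between $cN^{-1/2}(\log N)^{-10}$ and $CN^{-1/2}$. Without the boundary condition, the network $R$ in the proof of theorem 10 has errors $O(N^{-r})$ and $O(N^{1-r})$.

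Concavity cannot be omitted from theorems 4 and 7. If $G$ is itself an oval, only the correction $T_1R$ is needed in lemma 9, and both bounds in (18) improve by a factor $N^{-1/2}$. The proof of theorem 10 then gives the exponent $\min(s/2,r,3)$ in (5), and a gradient error $O(N^{-1})$ for smooth $f$ and $r\ge2$.

Two questions remain open here. We do not know whether the logarithm in (4) can be removed. Also, our lower bounds hold on every smooth nonconvex planar domain, but we have matched them only on rings. On other domains, a strip that corrects one concave arc may cross another, and lemma 9 does not cover that situation.
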